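# On the Convergence of Sampling-controlled Stochastic Approximation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative algorithm with noisy inputs can keep its stepsize fixed if it averages more and more measurements as it proceeds. Dupuis and Simha showed that a stable algorithm run in this way converges almost surely when it takes $c_n\log n$ samples at step $n$, for any $c_n\to\infty$. Their proof rests on two uniform large deviation theorems. In this paper, we obtain the same result from a single expectation, in which the growth condition and the moment assumption combine into one difference quotient. The proof uses only the inequalities of Jensen and Markov and the Borel-Cantelli lemma. It covers biased estimators and discontinuous algorithms, as the original does, and it dispenses with one of the three original assumptions.

# 1 Introduction

Many algorithms for optimization and root finding depend on quantities that can only be measured with error. The classical remedy, which goes back to Robbins and Monro [9], is to let the stepsize decrease. In *sampling-controlled* iteration the stepsize is constant, and it is the number $L(n)$ of samples averaged at step $n$ that changes. The main theorem of Dupuis and Simha [3, Theorem 3] states that $L(n)/\log n\to\infty$ suffices for almost sure convergence when the noise has exponential moments and the algorithm tolerates small perturbations.

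In [3], a rate function is first constructed as a Legendre-Fenchel transform. A covering lemma from [4] then leads to a large deviation bound that is uniform over states and closed sets. This bound is transferred to the estimator by the contraction principle, the resulting rate is shown to be positive, and failure probabilities are summed over blocks of iterations.

Growing sample sizes have since been studied in several related settings. In [1], projected algorithms driven by sample averages are analyzed through the ODE method and uniform large deviation bounds. In [5], which is closest to our probabilistic step, exponential bounds and the Borel-Cantelli lemma give consistency of estimators built from a fresh sample at each iteration. In [8], the sampling rate is related to the consistency and efficiency of the recursion. We know of no published proof of the theorem of [3], under its own hypotheses, other than the original one.

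Our contribution is a proof of that theorem in which no rate function or exponential rate has to be found. The individual ideas are not new. The exponential form of Markov's inequality is due to Bernstein and Chernoff [2]. Taking its parameter proportional to $\log n$ is a familiar device in strong laws for weighted sums; see, for example, [11]. Disposing of the noise first and then arguing along one sample path is the approach of [6, 7, 10]. The formulation, and the treatment of the estimation error as a perturbation, are those of [3].

Section 2 explains the idea in a scalar example. Section 3 states the theorem and discusses the argument and its assumptions. Section 4 gives two applications and Section 5 concludes. The complete proof is in the Appendix, and it depends only on Sections 3.1 and 3.2.

# 2 Sampling Error on a Logarithmic Scale

As motivation, let $\xi_n$ be the average of $L(n)=c_n\log n$ independent standard normal errors. For any real $\alpha$,

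$$E\left[n^{\alpha\xi_n}\right]=\exp\left(\frac{\alpha^2\log^2 n}{2L(n)}\right)=n^{\alpha^2/(2c_n)}. \tag{1}$$

If $c_n\to\infty$, this is eventually at most $n$, however large $\alpha$ may be. Then $P[\alpha\xi_n\ge 3]\le n^{-2}$, which is summable. Since $\alpha$ can have either sign and any size, $\xi_n\to0$ almost surely (*a.s.*).

The exponent in (1) equals $c_nJ(\alpha/c_n)$, where $J(\alpha)=\alpha^2/2$ is the logarithmic moment generating function of one error. This is a difference quotient of $J$ at the origin, so the only property of the normal law that matters is $J'(0)=0$. The moment assumption of [3] supplies exactly this property, uniformly in the state of the algorithm.

# 3 Convergence

## 3.1 Definitions

The setting is that of [3]. We write $|\cdot|$ for the sup norm and $e_1,\dots,e_p$ for the coordinate vectors of $\mathbb R^p$.

- The states lie in a compact set $D\subset\mathbb R^K$. A sample taken at $x\in D$ has law $\mu_x$ on $\mathbb R^p$, depending measurably on $x$. Its mean $Y(x)$ satisfies $|Y(x)|\le B$ for a constant $B$.

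- The map $g:\mathbb R^p\to\mathbb R^K$ is continuous, and $h(x)=g(Y(x))$.

- The algorithm is specified by a stepsize $a>0$ and a Borel map $H:\mathbb R^K\times D\to\mathbb R^K$, possibly discontinuous. Its target is a point $x^*$.

- The sample sizes $L(n)$ are prescribed positive integers. At step $n$ we draw samples $Y^{n,1},\dots,Y^{n,L(n)}$ which, conditionally on the current iterate $X^{(n)}$, are independent with law $\mu_{X^{(n)}}$. The next iterate is

$$X^{(n+1)}=X^{(n)}+aH\left(g(\bar Y_n),X^{(n)}\right),\qquad \bar Y_n=\frac1{L(n)}\sum_{k=1}^{L(n)}Y^{n,k}. \tag{2}$$

As in [3], the iterates are assumed to stay in $D$.

## 3.2 Assumptions and Results

We keep the numbering of [3].

*A*1. *Exponential moments.* The function

$$M(\alpha)=\sup_{x\in D}\int \exp\langle\alpha,y-Y(x)\rangle\,\mu_x(dy),\qquad\alpha\in\mathbb R^p,$$

is finite near the origin and differentiable at the origin.

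*A*2. *Uniform continuity.* The map $g$ is uniformly continuous on the set of all possible sample values. (This is listed only for comparison and will not be used.)

*A*3. *Stability.* For each $\delta>0$ there are an integer $N$ and an $\epsilon>0$ with the following property. If $z^{(0)}\in D$,

$$z^{(j+1)}=z^{(j)}+aH\left(h(z^{(j)})+w_j,\ z^{(j)}\right),\qquad 0\le j<2N, \tag{3}$$

and $|w_j|<\epsilon$ for $0\le j\le 2N$, then $|z^{(j)}-x^*|\le\delta$ for $N\le j\le 2N$.

**THEOREM 1:** Suppose that $A1$ and $A3$ hold, and that $L(n)=c_n\log n$ for $n\ge2$, with $c_n\to\infty$. Then, from any $X^{(0)}\in D$, the iterates (2) satisfy

$$\lim_{n\to\infty}X^{(n)}=x^*\quad a.s.$$

**PROOF:** Given in the Appendix.

This is Theorem 3 of [3] with $A2$ omitted.

## 3.3 Discussion

The proof rests on the analog of (1) for the sampling error $\xi_n=\bar Y_n-Y(X^{(n)})$. With $J=\log M$, it reads

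$$E\left[n^{\langle\alpha,\xi_n\rangle}\right]\le n^{c_nJ(\alpha/c_n)}. \tag{4}$$

This gives $\xi_n\to0$ *a.s.*, and the remainder is deterministic.

Three features account for the shortening. First, convergence to zero can be checked one coordinate at a time, so general closed sets and the covering lemma are not needed. Second, $g$ and $H$ enter only after a sample path has been fixed. Continuity then does the work of the contraction principle, and $A3$ can be applied from every late starting time, with no blocks or union bound. Third, no rate has to be constructed. Even a direct Chernoff argument would select a small exponential parameter for each tolerance, show that the resulting rate is positive, and compare that rate with $c_n$. In (4) every $\alpha$ works, and these three steps become the single limit $c_nJ(\alpha/c_n)\to0$.

We turn to the assumptions. The derivative in $A1$ need not be checked in practice, because it follows from finiteness. To see this, let $Z$ be a centered sample at any state, and choose $\rho>0$ so that $C=\sum_i\left(M(\rho e_i)+M(-\rho e_i)\right)$ is finite. Then $E[e^{\rho|Z|}]\le C$. When $s=\rho^{-1}\sum_i|\alpha_i|\le1$, the exponential series gives

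$$e^{\langle\alpha,Z\rangle}\le1+\langle\alpha,Z\rangle+s^2e^{\rho|Z|},$$

so $1\le M(\alpha)\le1+Cs^2$. The proof of Theorem 1 does not rely on this remark.

Assumption $A2$ can be dropped because the averages eventually lie in a fixed compact ball, on which continuity is uniform. Assumption $A3$ is used only at $j=N$. Finally, the growth condition cannot be weakened for nondecreasing $L(n)$, as we show in Section 4.1.

# 4 Applications

We illustrate the theorem on the two kinds of example considered in [3].

## 4.1 A Projected Robbins-Monro Algorithm

Let $D$ be a compact interval of length $d$, and let $\pi$ be the projection onto $D$. Suppose that the samples are real, have bounded mean $f(x)$, and satisfy $A1$. To solve $f(x^*)=\theta$ in $D$, we iterate

$$X^{(n+1)}=\pi\left(X^{(n)}-a(\bar Y_n-\theta)\right).$$

This is (2) with $g(y)=y$ and $aH(v,x)=\pi(x-a(v-\theta))-x$. Assume that, for some $0\le q<1$,

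$$|x-a(f(x)-\theta)-x^*|\le q|x-x^*|,\qquad x\in D.$$

Since $\pi$ does not increase distances, solutions of (3) obey $|z^{(j+1)}-x^*|\le q|z^{(j)}-x^*|+a\epsilon$, and hence

$$|z^{(j)}-x^*|\le q^jd+\frac{a\epsilon}{1-q}.$$

Thus $A3$ holds and Theorem 1 applies.

A special case confirms the suggestion in [3] that the second Borel-Cantelli lemma rules out slower sampling. Suppose that $L(n)$ is nondecreasing and that $c_n$ does not tend to infinity. Then, for some $c>0$, we have $L(n)\le c\log n$ for infinitely many $n$. Take $D=[0,1]$, $a=1$, $\theta=0$ and $Y^{n,k}=X^{(n)}-b^{n,k}$, where the $b^{n,k}$ are independent Bernoulli variables with mean $r=e^{-1/(2c)}$. The conditions above hold with $x^*=r$ and $q=0$.

Here $X^{(n+1)}$ is the average of the $n$th batch of Bernoulli variables. The events $\{X^{(n+1)}=1\}$ are therefore independent, with probabilities $r^{L(n)}$. For infinitely many $n$,

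$$\sum_{k=1}^n r^{L(k)}\ge n\,r^{L(n)}\ge\sqrt n.$$

So the series diverges, and almost surely the iterates equal $1\ne x^*$ infinitely often.

## 4.2 A Biased Gradient Estimator

The routing application of [3] estimates the derivative of a queueing delay by applying

$$g(y)=\frac{y_2}{y_4}-\frac{y_1y_3}{y_4^2}$$

to a vector of averages over busy periods. The last coordinate is an average number of customers per busy period, so it is at least 1. Replacing $y_4$ by $\max(y_4,1)$ therefore leaves the estimator unchanged and makes $g$ continuous on $\mathbb R^4$, which is all that Theorem 1 asks of it. Omitting $A2$ is useful here, since the product $y_1y_3$ prevents uniform continuity on $\{y_4\ge1\}$. As in [3], boundedness of the means, $A1$ and $A3$ remain hypotheses on the particular network.

# 5 Conclusions

We have proved the convergence theorem of Dupuis and Simha without its large deviation theorems and without assumption $A2$. On the scale $\log n$, the moment generating function of the sampling error is controlled by a difference quotient that tends to zero. The error therefore vanishes almost surely, and stability carries each such sample path to the target.

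# References

[1] J.D.Bartusek and A.M.Makowski, "On Stochastic Approximations Driven by Sample Averages: Convergence Results via the ODE Method", *Technical Report TR 94-4*, Institute for Systems Research, University of Maryland, 1994.

[2] H.Chernoff, "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations", *Ann. Math. Stat.*, Vol. 23, 1952, pp. 493-507.

[3] P.Dupuis and R.Simha, "On Sampling-controlled Stochastic Approximation", *IEEE Trans. on Automatic Control*, Vol. 36, 1991, pp. 915-924.

[4] R.S.Ellis, "Large Deviations for a General Class of Random Vectors", *Annals of Probability*, Vol. 12, 1984, pp. 1-12.

[5] T.Homem-de-Mello, "Variable-sample Methods for Stochastic Optimization", *ACM Trans. on Modeling and Computer Simulation*, Vol. 13, 2003, pp. 108-133.

[6] S.R.Kulkarni and C.S.Horn, "An Alternative Proof for Convergence of Stochastic Approximation Algorithms", *IEEE Trans. on Automatic Control*, Vol. 41, 1996, pp. 419-424.

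[7] H.J.Kushner and D.S.Clark, "Stochastic Approximation Methods for Constrained and Unconstrained Systems", *Springer-Verlag*, New York, 1978.

[8] R.Pasupathy, P.Glynn, S.Ghosh and F.S.Hashemi, "On Sampling Rates in Simulation-based Recursions", *SIAM J. Optimization*, Vol. 28, 2018, pp. 45-73.

[9] H.Robbins and S.Monro, "A Stochastic Approximation Method", *Ann. Math. Stat.*, Vol. 22, 1951, pp. 400-407.

[10] A.Shapiro and Y.Wardi, "Convergence Analysis of Stochastic Algorithms", *Mathematics of Operations Research*, Vol. 21, 1996, pp. 615-628.

[11] S.H.Sung, "Strong Laws for Weighted Sums of I.I.D. Random Variables", *Statistics & Probability Letters*, Vol. 52, 2001, pp. 413-419.

# Appendix

**PROOF OF THEOREM 1:** Put $\xi_n=\bar Y_n-Y(X^{(n)})$ and $J=\log M$. Jensen's inequality gives $J\ge0=J(0)$, so the derivative of $J$ at the origin, which exists by $A1$, is zero. Fix $\alpha\in\mathbb R^p$. Since $c_n\to\infty$, it follows that $c_nJ(\alpha/c_n)\to0$.

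Because $(\log n)/L(n)=1/c_n$,

$$n^{\langle\alpha,\xi_n\rangle}=\prod_{k=1}^{L(n)}\exp\left\langle \alpha/c_n,\ Y^{n,k}-Y(X^{(n)})\right\rangle .$$

Given $X^{(n)}$, the factors are independent and each has mean at most $M(\alpha/c_n)$. Hence, for all large $n$,

$$E\left[n^{\langle\alpha,\xi_n\rangle}\right]\le M(\alpha/c_n)^{L(n)}=n^{c_nJ(\alpha/c_n)}\le n,$$

and Markov's inequality gives $P\left[\langle\alpha,\xi_n\rangle\ge3\right]\le n^{-2}$. By the Borel-Cantelli lemma, almost surely $\langle\alpha,\xi_n\rangle<3$ for all large $n$. Applying this to the countably many vectors $\alpha=\pm\ell e_i$, with $\ell=1,2,\dots$ and $1\le i\le p$, we obtain $\xi_n\to0$ *a.s.*

Fix a sample path on which $\xi_n\to0$. Since $|Y(X^{(n)})|\le B$ and $g$ is uniformly continuous on the compact ball $\{|y|\le B+1\}$,

$$\epsilon_n:=g(\bar Y_n)-h(X^{(n)})=g\left(Y(X^{(n)})+\xi_n\right)-g\left(Y(X^{(n)})\right)\longrightarrow0 .$$

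Given $\delta>0$, take $N$ and $\epsilon$ from $A3$. For each $m$, the sequence $z^{(j)}=X^{(m+j)}$ starts in $D$ and solves (3) with $w_j=\epsilon_{m+j}$. When $m$ is large, all these perturbations have norm less than $\epsilon$. Therefore $|X^{(m+N)}-x^*|\le\delta$ for all large $m$. As $\delta$ was arbitrary, $X^{(n)}\to x^*$. $\square$
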